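\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\VS}{\mathrm{VS}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\target}{f^{*}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\Lag}{\Lambda_{\mathrm{AG}}}
\newcommand{\Lmt}{\Lambda_{\mathrm{MT}}}

\title{The Limits of the Compression Technique\\ for Active Learning with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

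\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the best label complexity guarantee for noisy active learning in terms of the \emph{version space compression set size} $n$ and the VC dimension $d$, for $\log n\lesssim d\le n$. With noise rate $\nu$, excess error $\epsilon\lesssim\nu$ and $\kappa=\nu/\epsilon$, the agnostic minimax label complexity is $d\kappa^2+\min\{n\kappa^2,\,nd\kappa,\,d/\epsilon\}$. Thus, when $n\nu\le1$, the bound $nd\kappa^2$ of Wiener, Hanneke, and El-Yaniv can be divided by the median of $d$, $\kappa$ and $n$, and by no more. No disagreement-based algorithm achieves this improvement. Under the Mammen--Tsybakov condition, their bound, which also contains the product $nd$, is optimal among all algorithms. The lower bounds use classes in which every classifier has small compression sets at every sample size.
\end{abstract}

\section{Introduction}

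An active learner receives unlabeled data for free and pays for each label that it asks to see. Its \emph{label complexity} is the number of labels it needs to come within $\epsilon$ of the best error rate in a given class. The disagreement-based strategy, which begins with the CAL algorithm of \citet{CAL94}, asks for a label whenever the prediction of the best classifier is still in doubt.

\citet*{WHE15} showed that, without noise, the label complexity of CAL is determined up to logarithmic factors by the \emph{version space compression set size} \citep{Han07,EW10}. This is the number of examples one must keep from a random sample in order to preserve its version space. If it is at most $n$, then CAL uses about $n$ labels. The VC dimension $d$, which multiplies the earlier bounds, no longer appears as a factor. It returns when they allow noise. For noise rate $\nu$ and $\kappa=\max\{1,\nu/\epsilon\}$, their Theorem~20 gives $\tO(nd\kappa^2)$ labels. Under the Mammen--Tsybakov condition with parameters $(a,\alpha)$, their Theorem~24 gives $\tO(nd\,a^2\epsilon^{2\alpha-2})$ labels.\footnote{Results of that article are numbered as in arXiv:1404.1504.} Both proofs pass through the disagreement coefficient, and their Appendix~B shows that this route can waste a factor of $d$ in the noiseless case. One may therefore suspect that the product $nd$ is an artifact of the proofs.

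In this article we determine how much of it is necessary. For $\log n\lesssim d\le n$ and $\epsilon\lesssim\nu$, the agnostic minimax label complexity is
\[
\tilde\Theta\Big(d\kappa^2+\min\Big\{n\kappa^2,\;nd\kappa,\;\frac d\epsilon\Big\}\Big).
\]
When $n\nu\le1$ there are three regimes: the rate is $n\kappa^2$ for $\kappa\le d$, it is $nd\kappa$ for $d\le\kappa\le n$, and it is $d\kappa^2$ for $\kappa\ge n$. Disagreement-based algorithms need $\Omega(nd\kappa^2)$ labels in all three. Under the Mammen--Tsybakov condition the answer is different: every algorithm needs $\Omega(nd\,a^2\epsilon^{2\alpha-2})$ labels, unless passive learning is already cheaper than that. In particular, there are problems that CAL solves with $\tO(d)$ noiseless labels for every target, but that require $\Omega(d^2)$ labels under this condition with $\alpha=1$ and constant $a$.

The closest earlier results are the following. The lower bound $d\kappa^2$ is due to \citet{BDL09}, extending \citet{Kaa06}. \citet{RR11} and \citet{HY15} prove lower bounds that involve the disagreement coefficient or the star number $\mathfrak s$, which is the worst case of the compression set size over all samples. These bounds are sums of a term in $d$ and a term in the other parameter, up to logarithms, so they do not yield a product. For upper bounds, \citet{Han07} obtains a product of the form $nd\kappa^2$ with a target-independent version of $n$, and \citet{Han16} sharpens logarithmic factors in the noiseless case. The strongest general bound is that of \citet{Han25}, who proves $O(d\kappa^2)+\tO(d\min\{\mathfrak s,1/\epsilon\})$ at constant confidence, and who also gives distribution-dependent refinements. The branches $nd\kappa$ and $d/\epsilon$ of our upper bound are of that kind, and we claim no novelty for them. The new parts are the lower bounds and the branch $n\kappa^2$. \citet{PZ23} come within a metric entropy factor of the optimal label complexity for each marginal when $\epsilon\gtrsim\nu$. That factor can be as large as the factor $d$ in question here.

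Our hard class encodes one index twice, once in an informative region and once in an uninformative region. This device is familiar; see, for instance, the example of \citet{PZ23}. The informative region keeps the compression sets small, and noise then erases it. What remains is to find a codeword among many random words. We analyze this search using the idea that small random families are hard to test \citep{GGR98}, together with the likelihood truncation used in channel resolvability \citep{HV93}. Our algorithm shares with that of \citet{Han25} the idea of isolating a small region that holds the relevant noise. Its new ingredient is a way to turn compression sets into small families of supersets of the target's error region, at every scale. We call these supersets containers, by analogy with \citet{BMS15} and \citet{ST15}.

\section{Preliminary Definitions}

Let $\F$ be a set of classifiers $\X\to\{-1,+1\}$, and let $P$ be a distribution on $\X\times\{-1,+1\}$ with marginal $P_X$. Write $\er(h)=P(h(X)\ne Y)$. We consider distributions for which some $\target\in\F$ minimizes $\er$ over $\F$. The \emph{excess error} of $h$ is $\er(h)-\er(\target)$. We make the customary measurability assumptions; all of our lower bounds use finite spaces.

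An active learner sees the unlabeled part of an infinite i.i.d.\ sequence from $P$, requests labels one at a time, and returns a classifier. It may be randomized, and its output need not lie in $\F$.

For $V\subseteq\F$, let $\DIS(V)$ be the set of points on which two members of $V$ differ. For $f\in\F$ and a sample $S$ of points, let $\VS_{S,f}$ be the set of $h\in\F$ that agree with $f$ on $S$. Let $S_m\sim P_X^m$.

\begin{definition}[Version Space Compression Set Size]
Let $\hat n(S,f)$ be the size of a smallest $S'\subseteq S$ with $\VS_{S',f}=\VS_{S,f}$. Let $\mathcal B_f(m,\delta)$ be the least integer $b\ge0$ with $\P(\hat n(S_m,f)\le b)\ge1-\delta$, and put
\[
\bar n(f)=\sup_m\mathcal B_f(m,1/20).
\]
\end{definition}

The noisy bounds of \citet{WHE15} maximize $\mathcal B_{\target}(m,1/20)$ over a bounded range of $m$. Taking all $m$ makes our lower bounds stronger, and it excludes examples that are hard only because their compression sets grow beyond that range. Our upper bound uses $m\le\lceil4n/\epsilon\rceil$, which is a longer range than theirs.

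\begin{definition}[Minimax Label Complexity]
Let $\Lag(d,n,\nu,\epsilon,\delta)$ be the least $N$ with the following property. For every $\F$ of VC dimension at most $d$, some learner requests at most $N$ labels and has excess error at most $\epsilon$ with probability at least $1-\delta$, for every $P$ with $\bar n(\target)\le n$ and $\er(\target)\le\nu$.

For $a\ge1$ and $\alpha\in[0,1]$, define $\Lmt(d,n,a,\alpha,\epsilon,\delta)$ in the same way, with $\er(\target)\le\nu$ replaced by
\begin{equation}\label{eq:mt}
P_X(h\ne\target)\le a\,(\er(h)-\er(\target))^\alpha\qquad\text{for all }h\in\F.
\end{equation}
\end{definition}

Inequality~\eqref{eq:mt} is the Mammen--Tsybakov condition as stated by \citet[Condition~22]{WHE15}. It is also called the Bernstein class condition. We write $[k]=\{1,\dots,k\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, while $\tO$ and $\tilde\Theta$ hide fixed powers of $\log(nd/(\epsilon\delta))$. We use two earlier results.

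\begin{lemma}[\citealp{WHE15}, Lemma 7]\label{lem:whe}
For any $P_X$, $f\in\F$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the value $\hat n=\hat n(S_m,f)$ satisfies
\[
P_X(\DIS(\VS_{S_m,f}))\le\frac{10\,\hat n\ln(em/\hat n)+4\ln(2/\delta)}{m}.
\]
\end{lemma}

\begin{lemma}[\citealp{BDL09}]\label{lem:bdl}
Let $\F$ have finite VC dimension $d\ge2$, and let $2\epsilon\le\nu\le1/4$. A learner that has excess error at most $\epsilon$ with probability at least $1/2$ whenever $\er(\target)\le\nu$ needs $\Omega(d\nu^2/\epsilon^2)$ labels.
\end{lemma}

\section{A Hard Class with Small Compression Sets}\label{sec:class}

All of our lower bounds come from one construction. Its parameters are integers $J,Q\ge1$ and $D\ge3$, masses $\rho,\sigma>0$ with $2\rho+J\sigma\le1$, and a \emph{code}, by which we mean a family of sets $\Gamma_w\subseteq[Q]$ indexed by $w\in\mathbb F_2^D$.

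The instance space is the disjoint union of a point $x_0$, the sets $A=\{a_1,\dots,a_J\}$ and $A'=\mathbb F_2^D$, and the \emph{blocks} $B_i=\{i\}\times[Q]$ for $i\in[J]$. Write $B=\bigcup_iB_i$. The marginal $P_X$ spreads mass $\rho$ uniformly on each of $A$ and $A'$, spreads mass $\sigma$ uniformly on each block, and puts the rest on $x_0$. The class $\F$ consists of the classifiers $h_{j,w}$, for $j\in[J]$ and $w\in\mathbb F_2^D$, given by
\[
\{h_{j,w}=+1\}=\{a_1,\dots,a_j\}\;\cup\;\{v\in A':\langle v,w\rangle=1\}\;\cup\;(\{j\}\times\Gamma_w).
\]

The compression sets are small because the part of $B$ that is still in dispute shrinks as fast as the sample grows.

\begin{lemma}\label{lem:nhat}
For every code, every $f\in\F$ and every $m$, we have $\E\,\hat n(S_m,f)\le2D+2(J+D)\sigma/\rho$. Consequently,
\[
\bar n(f)\le40\big(D+(J+D)\sigma/\rho\big).
\]
\end{lemma}

\begin{proof}
Let $f=h_{j,w}$. Say that $a_l$ \emph{separates} $i$ from $j$ if $\min\{i,j\}<l\le\max\{i,j\}$. Keep the following sample points, when they exist:
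\begin{enumerate}
\item the $a_l$ with the largest $l\le j$, the $a_l$ with the smallest $l>j$, a basis for the span of the sample points in $A'$, and one point of $B_j$ on which $f=+1$;
\item all sample points in $B_i$, for each $i\ne j$ that no sample point separates from $j$;
\item all sample points in $B_j$, if the sample points in $A'$ do not span $\mathbb F_2^D$.
\end{enumerate}
Suppose $h=h_{i,w'}$ agrees with $f$ on the kept points. By item~1, they agree on all sample points outside $B$. They also agree on every block other than $B_i$ and $B_j$. If $i\ne j$, then no sample point separates $i$ from $j$, so all sample points in $B_i$ were kept. It remains to consider $B_j$ when item~3 does not apply. Then $w'=w$, so either $h=f$, or $i\ne j$ and $h=-1$ throughout $B_j$. In the latter case no positive point of $B_j$ was kept, so none was sampled. Hence $h$ agrees with $f$ on $S_m$.

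Item~1 keeps at most $D+3$ points. The expected number kept by item~2 is
\[
m\sigma\sum_{i\ne j}\Big(1-\frac{|i-j|\rho}{J}\Big)^{m-1}\le2m\sigma\int_0^{J/\rho}\Big(1-\frac{t\rho}{J}\Big)^{m-1}dt=\frac{2J\sigma}{\rho}.
\]
Let $M$ be the number of draws from $P_X$ needed to span $\mathbb F_2^D$. Then $\E M=\rho^{-1}\sum_{l=1}^D(1-2^{-l})^{-1}\le(D+2)/\rho$. The expected number kept by item~3 is $m\sigma\,\P(M\ge m)\le(D+2)\sigma/\rho$. Adding these gives the first claim, and Markov's inequality gives the second.
\end{proof}

We now add noise. Fix $\gamma\in(0,1]$. For $Z\subseteq B$, let $P_Z$ have marginal $P_X$ and the following labels. At $x_0$ the label is $-1$. On $A\cup A'$ it is a fair coin. On $B$ its mean is $\gamma$ at points of $Z$ and $-\gamma$ elsewhere. Write $Z_i=\{t:(i,t)\in Z\}$.

Fix also $p\in(0,1/10]$ and put $L=pQ$. Call $Z$ \emph{admissible for $(j,w)$} if $Z_j=\Gamma_w$ and
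\[
|Z_i|\le2L\quad\text{and}\quad|Z_i\cap\Gamma_{w'}|\le L/4\qquad\text{for all }i\ne j\text{ and all }w'.
\]
Finally, put $\iota=\gamma^2$ if $\gamma<1$, and $\iota=p\ln(e/p)$ if $\gamma=1$. This will bound the information in one label. The next theorem says that a learner must collect about $D$ bits from a constant fraction of the blocks, although $D+\log_2J$ bits describe the target.

\begin{theorem}\label{thm:hard}
Suppose that
\begin{equation}\label{eq:par}
J\ge100,\qquad D\ge600,\qquad L\ge JD,\qquad Q+1\le2^{D/6}.
\end{equation}
Then $\F$ has VC dimension at most $2D$, and there is a code with all $|\Gamma_w|\le5L/4$ such that the following hold.
\begin{enumerate}
\item[(a)] If $Z$ is admissible for $(j,w)$, then $\target=h_{j,w}$ under $P_Z$, and every other member of $\F$ has excess error at least $\gamma p\sigma$.
\item[(b)] For every learner that requests at most $JD/(4000\iota)$ labels, there is an admissible $Z$ such that, under $P_Z$, its excess error is greater than $\gamma p\sigma/4$ with probability at least $4/5$.
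\end{enumerate}
\end{theorem}

The proof uses two lemmas. Let $\beta$ be the law of a random subset of $[Q]$ that contains each element independently with probability $p$. A \emph{halfspace} is a family $\{u\subseteq[Q]:\sum_{t\in u}b_t>b_0\}$ with real coefficients $b_0,\dots,b_Q$.

\begin{lemma}\label{lem:code}
Under \eqref{eq:par}, there is a code such that
\begin{enumerate}
\item[(i)] $3L/4\le|\Gamma_w|\le5L/4$ for all $w$, and $|\Gamma_w\cap\Gamma_{w'}|\le L/4$ for all $w\ne w'$;
\item[(ii)] $2^{-D}|\{w:\Gamma_w\in\mathcal H\}|\ge\beta(\mathcal H)-2^{-D/3}$ for every halfspace $\mathcal H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the sets $\Gamma_w$ independently from $\beta$. Each intersection has mean size $pL\le L/8$. By Chernoff bounds, (i) fails with probability at most $2^{D+1}e^{-L/48}+4^De^{-L/24}$, which is below $1/2$ since $L\ge100D$. By Sauer's lemma, there are at most $(2^Q+1)^{Q+1}\le2^{(Q+1)^2}\le\exp(2^{D/3})$ halfspaces. By Hoeffding's inequality, each violates (ii) with probability at most $\exp(-2\cdot2^{D/3})$. So (ii) also fails with probability below $1/2$.
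\end{proof}

\begin{lemma}\label{lem:info}
Let $Z_1,\dots,Z_J$ be independent with law $\beta$. If a deterministic procedure adaptively draws at most $t$ labels from $P_Z$ at points of $B$, then the mutual information between $Z$ and the answers is at most $t\iota$ nats.
\end{lemma}

\begin{proof}
By the chain rule, it suffices to bound the information in one answer given the earlier ones. This is at most the Kullback--Leibler divergence of a $\mathrm{Bernoulli}((1\pm\gamma)/2)$ variable from a fair coin, which is at most $\gamma^2$. If $\gamma=1$, the answer is either already known or is a fresh $\mathrm{Bernoulli}(p)$ variable, whose entropy is at most $p\ln(e/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $J\le Q\le2^D$, we have $\log_2|\F|\le2D$. Take the code from Lemma~\ref{lem:code}. For $H\subseteq B$, define the \emph{gain} $G(H)=|H\cap Z|-|H\setminus Z|$. Let $e_Z$ be the error rate of the constant classifier $-1$. If $H$ is the set of points of $B$ that $h$ labels $+1$, then
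\begin{equation}\label{eq:gain}
\er(h)\ge e_Z-\frac{\gamma\sigma}{Q}\,G(H),
\end{equation}
with equality when $h(x_0)=-1$. For $Z$ admissible for $(j,w)$, the classifier $h_{j,w}$ has gain at least $3L/4$. Every other member of $\F$ has gain at most $2(L/4)-3L/4=-L/4$. This proves (a). It also shows that any output with gain below $L/2$ has excess error greater than $\gamma p\sigma/4$.

For (b), let $\P_0$ denote the experiment in which the $Z_i$ are independent with law $\beta$. Let $\P_j$ be the same experiment, except that $Z_j=\Gamma_w$ for a uniformly random $w$. By Chernoff bounds, under $\P_j$ the set $Z$ is inadmissible with probability at most $J(e^{-L/3}+2^De^{-L/24})\le0.01$.

The unlabeled data, the labels outside $B$ and the learner's own coins are independent of $Z$. Condition on them. The learner is now a deterministic procedure that draws at most $N\le JD/(4000\iota)$ labels at points of $B$ and outputs a set $H\subseteq B$. Let $N_j$ be its number of requests in $B_j$, and define
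\[
T=\lfloor20N/J\rfloor,\qquad G_j=|H\cap B_j|+G(H\setminus B_j),\qquad E_j=\{N_j\le T,\ G_j<L/2\}.
\]
Since $G(H)\le G_j$, it suffices to show that $J^{-1}\sum_j\P_j(E_j)\ge0.86$.

\medskip\noindent\emph{Step 1: the events $E_j$ are likely under $\P_0$.}
For a fixed set $H$ with $|H\cap B_j|\le|H|/4$, the inequality $pe+(1-p)/e\le e^{-1/2}$ gives
\[
\E_0\,e^{G_j}\le e^{|H|/4}e^{-3|H|/8}\le1.
\]
So the event $E_j'=\{|H\cap B_j|\le|H|/4,\ G_j\ge L/2\}$ would have probability at most $e^{-L/2}$ if $H$ and $Z$ were independent. The data processing inequality and Lemma~\ref{lem:info} give
\[
\frac L2\,\P_0(E_j')-\ln2\le I(Z;H)\le N\iota\le\frac{L}{4000},
\]
and hence $\P_0(E_j')\le0.01$. At most three indices $j$ have $|H\cap B_j|>|H|/4$, and at most $J/20$ have $N_j>T$. Therefore
\[
\frac1J\sum_j\P_0(E_j)\ge1-0.01-0.03-0.05=0.91.
\]

\noindent\emph{Step 2: $\P_j(E_j)\ge\P_0(E_j)-0.05$.}
Condition on all $Z_i$ with $i\ne j$, and on the sequence of labels that each point outside $B_j$ would return. These have the same law under $\P_0$ and $\P_j$, and are independent of $Z_j$. Stop the learner if it attempts request number $T+1$ in $B_j$. This leaves a decision tree of depth at most $T$, and $E_j$ is a set of its leaves.

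Let $\pi(\lambda)$ be the probability of the leaf $\lambda$ when $Z_j\sim\beta$, and discard leaves with $\pi(\lambda)=0$. Write the probability of $\lambda$ given $Z_j=u$ as $\pi(\lambda)F_\lambda(u)$, so that $\E_\beta F_\lambda=1$. The function $F_\lambda$ is a product of factors, each of which depends on whether one element belongs to $u$. Hence $\{u:F_\lambda(u)>s\}$ is a halfspace for every $s>0$. For $\gamma<1$ this follows by taking logarithms, and for $\gamma=1$ the set is a subcube or is empty.

Put $K=2^{D/4}$. Integrating Lemma~\ref{lem:code}(ii) over $s\in(0,K)$ gives
\[
2^{-D}\sum_wF_\lambda(\Gamma_w)\ge\E_\beta\min\{F_\lambda,K\}-K2^{-D/3}\ge1-\E_\beta\big[F_\lambda\mathbf 1\{F_\lambda>K\}\big]-2^{-D/12}.
\]
Multiply by $\pi(\lambda)$ and sum over $\lambda\in E_j$. Writing $F$ for the value of $F_\lambda(Z_j)$ at the leaf reached, we get
\[
\P_j(E_j)\ge\P_0(E_j)-\P_0(F>K)-2^{-D/12}.
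\]
Now $\E_0\ln F$ is the mutual information between $Z_j$ and the leaf, so it is at most $T\iota\le D/200$. The negative part of $\ln F$ has expectation at most $\sup_{x\in(0,1]}x\ln(1/x)\le1$. Since $\ln K\ge D/6$, Markov's inequality gives $\P_0(F>K)\le(D/200+1)/(D/6)\le0.04$. Averaging over the conditioning completes Step~2, and with it the proof.
\end{proof}

\section{Tight Analysis of Agnostic Active Learning}

Recall that $\kappa=\max\{1,\nu/\epsilon\}$. From here on, $c$ is a sufficiently large universal constant and $n\ge2$.

\begin{theorem}[Lower bound]\label{thm:lower}
If $c\ln n\le d\le n$, $1600\epsilon\le\nu\le1/5$ and $\delta\le1/2$, then
\[
\Lag(d,n,\nu,\epsilon,\delta)\gtrsim d\kappa^2+\frac1{\ln n}\min\Big\{n\kappa^2,\;nd\kappa,\;\frac d\epsilon\Big\}.
\]
This holds even if the learner knows $P_X$ and every $f\in\F$ has $\bar n(f)\le n$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
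For all $d\ge1$, $\nu\in[0,1]$ and $\epsilon,\delta\in(0,1/2]$,
\[
\Lag(d,n,\nu,\epsilon,\delta)=\tO\Big(d\kappa^2+\min\Big\{n\kappa^2,\;nd\kappa,\;\frac d\epsilon\Big\}\Big).
\]
The learner is given $n$ and $\nu$ but not $P_X$, and it returns a member of $\F$. The only compression assumption it needs is $\mathcal B_{\target}(m,1/20)\le n$ for $m\le\lceil4n/\epsilon\rceil$.
\end{theorem}

If $n\nu\le1$, then $nd\kappa\le d/\epsilon$, and the two theorems combine as follows.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, if $n\nu\le1$, then
\[
\Lag(d,n,\nu,\epsilon,\delta)=\tilde\Theta\left(\frac{nd\kappa^2}{\operatorname{median}\{d,\kappa,n\}}\right).
\]
\end{corollary}

In particular, the cost of noise cannot be added to the noiseless cost to give $\tO(n+d\kappa^2)$. For $\kappa=d$ and $n=d^3$, that expression has order $d^3$, whereas the minimax rate has order $d^5$.

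\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The class of all labelings of $d$ points has $\hat n\le d\le n$ on every sample, so Lemma~\ref{lem:bdl} gives the term $d\kappa^2$. If $\kappa>n$, this term exceeds $nd\kappa$ and we are done. Assume $\kappa\le n$, and use Section~\ref{sec:class} with $\gamma=1$, $\rho=\nu/2$ and
\[
D=\Big\lfloor\frac d{400}\Big\rfloor,\quad J=\min\Big\{D,\Big\lfloor\frac\kappa{16}\Big\rfloor\Big\},\quad\sigma=\min\Big\{\frac{n\nu}d,\frac1{2J}\Big\},\quad p=\frac{4\epsilon}\sigma,\quad Q=\Big\lceil\frac{JD}p\Big\rceil.
\]
Then $2\rho+J\sigma\le1$. Since $\sigma\ge\min\{\nu,8/\kappa\}$, we have $p\le\max\{4/\kappa,\nu/2\}\le1/10$. Also $1/p\le n\kappa/(4d)\le n^2/(4d)$, so that $Q+1\le n^3$ and $\iota\le2p\ln n$. Thus \eqref{eq:par} holds when $c$ is large, and the VC dimension is at most $d$.

Since $\sigma/\rho\le2n/d$ and $J\le D$, Lemma~\ref{lem:nhat} gives $\bar n(f)\le40(D+4Dn/d)\le n$ for every $f\in\F$. For admissible $Z$, equality in \eqref{eq:gain} gives
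\[
\er(\target)\le e_Z=\rho+\sigma|Z|/Q\le\nu/2+2Jp\sigma=\nu/2+8J\epsilon\le\nu.
\]
Finally, $\gamma p\sigma/4=\epsilon$. By Theorem~\ref{thm:hard}(b), the number of labels must exceed
\[
\frac{JD}{4000\iota}\ge\frac{JD\sigma}{32000\,\epsilon\ln n}\gtrsim\frac1{\ln n}\min\Big\{Jn\kappa,\frac d\epsilon\Big\}.
\]
As $J\gtrsim\min\{d,\kappa\}$, the result follows.
\end{proof}

\subsection{A matching algorithm}

We first replace $P$ by the empirical distribution of a pool of $N_0$ examples. Put $M=\lceil4n/\epsilon\rceil$. For $m\le M$, let $\phi_m$ be the fraction of the $N_0^m$ ordered $m$-tuples $S$ from the pool that have $\hat n(S,\target)\le n$. Its mean is at least $19/20-m^2/N_0$, and changing one example changes it by at most $m/N_0$. By McDiarmid's inequality and the VC uniform convergence theorem, there is an $N_0$ polynomial in $n$, $d$, $1/\epsilon$ and $\ln(1/\delta)$ for which the following holds with probability at least $1-\delta/2$: every $\phi_m$ is at least $9/10$, and all empirical error rates in $\F$ are within $\epsilon/4$ of the true ones.

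For the rest of this section, $P$ and $\er$ refer to the pool, and $\target$ remains the original optimum. Thus $P_X$ is known, a draw from $P(\cdot\mid X\in W)$ costs at most one label, and we may assume
\begin{equation}\label{eq:pool}
\er(\target)\le\nu+\epsilon,\qquad\P\big(\hat n(S_m,\target)\le n\big)\ge9/10\quad\text{for all }m\le M.
\end{equation}
It suffices to find $\hat f\in\F$ with $\er(\hat f)\le\er(\target)+\epsilon/2$.

The algorithm repeatedly improves a reference classifier $g\in\F$. Suppose $\er(g)\le r$ and $\er(\target)\le r$, and define
\[
C_h=\{x:h(x)\ne g(x)\},\qquad C^*=C_{\target},\qquad\mu(W)=P(X\in W,\ Y\ne g(X)).
\]
Then $\mu(\X)\le r$, $P_X(C^*)\le2r$, and
\begin{equation}\label{eq:diff}
\er(h)-\er(g)=P_X(C_h)-2\mu(C_h).
\end{equation}
Only $\mu$ is unknown. The next three lemmas show how to estimate it, how to shrink the region on which it must be estimated, and how compression sets help with the shrinking. Each has a failure probability $\delta'\in(0,1/2]$.

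\begin{lemma}[Estimation]\label{lem:est}
Let $\cU$ be a finite family of sets with $\mu(U\cap W)\le v$ for all $U\in\cU$, and let $0<\xi\le v$. With $\lceil3P_X(W)\,v\,\xi^{-2}\ln(2|\cU|/\delta')\rceil$ labels, one can estimate all the values $\mu(U\cap W)$ to within $\xi$, with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
Average $P_X(W)\mathbf 1\{X\in U,\,Y\ne g(X)\}$ over draws from $P(\cdot\mid X\in W)$. This variable lies in $[0,P_X(W)]$, has mean $\mu(U\cap W)$, and has variance at most $P_X(W)v$. Apply Bernstein's inequality and a union bound.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
For a set $W$, a finite nonempty family $\cU$ and $\tau>0$, there is a procedure $\Cover(W,\cU,\tau)$ that returns a set $R\subseteq W$ contained in a union of at most $2r/\tau$ members of $\cU$. With probability at least $1-\delta'$,
\[
\mu\big(U\cap(W\setminus R)\big)\le2\tau\qquad\text{for all }U\in\cU.
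\]
If $\tau\ge r$, it returns $R=\emptyset$ and uses no labels. Otherwise, with $q=\lceil\log_2(r/\tau)\rceil$, it uses $O\big(q+q^3P_X(W)\tau^{-1}\ln(2q|\cU|/\delta')\big)$ labels.
\end{lemma}

\begin{proof}
The case $\tau\ge r$ is immediate. Otherwise we run $q$ rounds, halving the number of sets chosen in each round. Start with $R_0=\emptyset$. Let $\Phi_s(k)$ be the maximum of $\mu(V\cap(W\setminus R_s))$ over unions $V$ of $k$ members of $\cU$, with repetitions allowed. We maintain
\begin{equation}\label{eq:inv}
\Phi_s(2^{q-s})\le2^{q-s}\tau\,(1+s/q).
\end{equation}
This holds for $s=0$ because $\mu(\X)\le r\le2^q\tau$.

Given \eqref{eq:inv} for some $s<q$, put $k=2^{q-s-1}$ and $\xi=k\tau/q$. There are at most $|\cU|^k$ unions $V$ of $k$ members, and each has $\mu(V\cap(W\setminus R_s))\le\Phi_s(2k)\le4k\tau$. Estimate these values to within $\xi$ by Lemma~\ref{lem:est}, with failure probability $\delta'/q$. The powers of $k$ cancel, so this costs $O(1+q^2P_X(W)\tau^{-1}\ln(2q|\cU|/\delta'))$ labels.

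Let $\hat V$ have the largest estimate. Put $b=\mu(\hat V\cap(W\setminus R_s))$ and $R_{s+1}=R_s\cup(\hat V\cap W)$. Then
\[
\Phi_{s+1}(k)\le\Phi_s(k)\le b+2\xi,\qquad\Phi_{s+1}(k)\le\Phi_s(2k)-b.
\]
The second inequality holds because $V\cup\hat V$ is a union of $2k$ members. Averaging the two gives $\Phi_{s+1}(k)\le\Phi_s(2k)/2+\xi$, which yields \eqref{eq:inv} for $s+1$. Return $R=R_q$.
\end{proof}

\begin{lemma}[Containers]\label{lem:cont}
For $1\le m\le M$, one can construct without labels a nonempty family of at most $\lceil\log_2(1/\delta')\rceil(m+1)^{\lfloor8mr\rfloor}$ sets, each of $P_X$-mass at most
\[
u(m)=2r+\frac{22\,n\ln(em)}m,
\]
such that with probability at least $1-\delta'$ one of them contains $C^*$.
\end{lemma}

\begin{proof}
Draw $S_m=(x_1,\dots,x_m)$. For each $I\subseteq[m]$ with $|I|\le8mr$, let $U_I$ be the union of the sets $C_h$ over all $h\in\F$ with $\{t:x_t\in C_h\}=I$. Replace $U_I$ by the empty set if its mass exceeds $u(m)$.

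Let $I^*=\{t:x_t\in C^*\}$. By Markov's inequality, $|I^*|\le8mr$ with probability at least $3/4$. The classifiers in the union for $I^*$ are exactly those in $\VS_{S_m,\target}$. So this union contains $C^*$ and is contained in $C^*\cup\DIS(\VS_{S_m,\target})$. By \eqref{eq:pool} and Lemma~\ref{lem:whe} with $\delta=1/10$, its mass is at most $u(m)$ with probability at least $4/5$. One trial therefore succeeds with probability at least $1/2$. Collect the sets from $\lceil\log_2(1/\delta')\rceil$ independent trials.
\end{proof}

For $m\approx2^i/r$ with $2^i\lesssim n$, the containers have mass $\tO(nr2^{-i})$, and the logarithm of their number is $\tO(2^i)$. The product of these two quantities does not depend on $i$. This lets the following procedure reduce the mass by a factor of about $n$ in logarithmically many steps of equal cost.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
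Algorithm: \textbf{Refine}$(g,r,\eta)$
\begin{enumerate}
\item If $r\ge1/16$, let $W_0=\X$. Otherwise let $W_0$ be the union of the containers for $m=\lfloor1/(16r)\rfloor$.
\item If $n\kappa^2>\min\{nd\kappa,d/\epsilon\}$, let $W=W_0$ and go to Step 4.
\item Let $\ell=\lceil\log_2(2n)\rceil$. For $i=1,\dots,\ell$, let $\cU_i$ be the containers for $m=\lceil2^i/r\rceil$, and let $W_i=\Cover(W_{i-1},\cU_i,\eta/(8\ell))$. Let $W=W_\ell$.
\item Let $\cC=\{C_h:h\in\F,\ P_X(C_h)\le2r\}$, $k=\lceil\log_2(r/\eta)\rceil$ and $R_0=W$. For $i=1,\dots,k$, let $R_i=\Cover(R_{i-1},\cC,2^i\eta)$ and $\Omega_i=R_{i-1}\setminus R_i$.
\item For each $i\le k$, estimate $\mu(C\cap\Omega_i)$ for all $C\in\cC$ by Lemma~\ref{lem:est}, with $v=2^{i+1}\eta$ and $\xi=\eta/(8k)$. Let $\hat\mu(C)$ be the sum of the $k$ estimates.
\item Return an $h\in\F$ with $C_h\in\cC$ that minimizes $P_X(C_h)-2\hat\mu(C_h)$.
\end{enumerate}
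\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start from any $g_0\in\F$. For $t=1,\dots,\lceil\log_2(2/\epsilon)\rceil$, let $g_t$ be the output of $\mathrm{Refine}(g_{t-1},r,\eta)$ with $\eta=2^{-t}$ and $r=\nu+\epsilon+2\eta$. Return the last $g_t$. In every call, $\epsilon\le r\le3$, $\eta\ge\epsilon/4$ and $r/\eta\le10\kappa$, and all container sample sizes are at most $M$. The three lemmas are invoked $\tO(1)$ times in total. Choose $\delta'$ so that their failure probabilities sum to at most $\delta/2$.

\medskip\noindent\emph{Correctness.}
Suppose that no invocation fails. We show by induction that $\er(g_t)\le\er(\target)+2^{-t}$, which is trivial for $t=0$. The inductive hypothesis and \eqref{eq:pool} give $\er(g)\le r$ and $\er(\target)\le r$ for $g=g_{t-1}$, as the lemmas require.

We have $C^*\subseteq W_0$. In Step~3, some member of $\cU_i$ contains $C^*$, so $\mu(C^*\cap(W_{i-1}\setminus W_i))\le\eta/(4\ell)$. Whether or not that step is run, $\mu(C^*\setminus W)\le\eta/4$.

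Since $2^k\eta\ge r$, the set $R_k$ is empty, and the sets $\Omega_i$ partition $W$. Lemma~\ref{lem:cover} gives $\mu(C\cap\Omega_i)\le2^{i+1}\eta$ for $C\in\cC$, as Step~5 requires. Thus $|\hat\mu(C)-\mu(C\cap W)|\le\eta/8$ for all $C\in\cC$. As $C^*\in\cC$, identity~\eqref{eq:diff} shows that the output $h$ satisfies
\begin{align*}
\er(h)-\er(g)&\le P_X(C_h)-2\hat\mu(C_h)+\eta/4\le P_X(C^*)-2\hat\mu(C^*)+\eta/4\\
&\le P_X(C^*)-2\mu(C^*\cap W)+\eta/2\le\er(\target)-\er(g)+\eta.
\end{align*}

\noindent\emph{Number of labels.}
The following bounds on masses hold by construction, even if some invocation fails. When Step~1 uses containers, $8mr<1$, so there are $\tO(1)$ of them. In either case $P_X(W_0)\le\min\{1,\tO(nr)\}$.

In Step~3, $\ln|\cU_i|=\tO(2^i)$, and each container has mass $\tO(nr2^{-i})$ because $2^i\le4n$. The set $W_i$ lies in a union of at most $16\ell r/\eta=\tO(\kappa)$ containers, so $P_X(W_i)=\tO(\kappa nr2^{-i})$. The $i$th call to $\Cover$ therefore costs $\tO(1+P_X(W_{i-1})2^i/\eta)=\tO(n\kappa^2)$ labels. At the end of this step, $P_X(W)=\tO(\kappa r)$.

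Regarding the members of $\cC$ as subsets of the pool, Sauer's lemma gives $\ln|\cC|=\tO(d)$. So Step~4 and the estimates on $\Omega_1$ cost $\tO(1+dP_X(W)/\eta)$ labels. For $i\ge2$,
\[
P_X(\Omega_i)\le P_X(R_{i-1})\le\frac{2r}{2^{i-1}\eta}\cdot2r,
\]
so the estimates on $\Omega_i$ cost $\tO(dr^2/\eta^2)=\tO(d\kappa^2)$ labels.

If Step~3 is run, the total is $\tO(n\kappa^2+d\kappa^2)$. If it is skipped, the total is $\tO(\min\{nd\kappa,d/\epsilon\}+d\kappa^2)$. Step~2 selects the smaller of these.
\end{proof}

As an application, consider axis-aligned rectangles in $\mathbb R^k$ of mass at least $\lambda$, under a product density. Here $d\le2k$, and Theorem~13 of \citet{WHE15} gives $\bar n(f)\le(8k/\lambda)\ln(160k)$ for every $f$. Their agnostic bound is $\tO(k^2\kappa^2/\lambda)$. Theorem~\ref{thm:upper} reduces it to $\tO(k\kappa^2/\lambda)$.

\section{Tight Analysis under Mammen--Tsybakov Noise}

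In Theorem~\ref{thm:lower}, the noise rate limited the number of blocks to about $\kappa$. Condition~\eqref{eq:mt} imposes no such limit, and the whole product $nd$ becomes necessary.

\begin{theorem}\label{thm:mt}
Let $c\ln n\le d\le n$ and $\delta<1/2$, and suppose that $r=a\epsilon^\alpha$ satisfies $40\epsilon\le r\le1/200$. Then
\[
\Lmt(d,n,a,\alpha,\epsilon,\delta)\gtrsim d\,\min\{n,1/r\}\,a^2\epsilon^{2\alpha-2},
\]
even if the learner knows $P_X$ and every $f\in\F$ has $\bar n(f)\le n$.
\end{theorem}

\begin{proof}
Use Section~\ref{sec:class} with $p=1/10$, $\sigma=r$, $\rho=r/4$, $\gamma=40\epsilon/r$ and
\[
D=\lfloor d/400\rfloor,\qquad J=\lfloor\min\{n/400,\,1/(2r)\}\rfloor,\qquad Q=10JD.
\]
Then $2\rho+J\sigma\le1$ and $Q+1\le n^2$, so \eqref{eq:par} holds when $c$ is large. The VC dimension is at most $d$, and Lemma~\ref{lem:nhat} gives $\bar n(f)\le40(5D+4J)\le n$ for every $f\in\F$.

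Any two members of $\F$ differ on mass at most $2\rho+2(5/4)p\sigma\le r=a\epsilon^\alpha$. For admissible $Z$, Theorem~\ref{thm:hard}(a) shows that every member other than $\target$ has excess error at least $\gamma p\sigma=4\epsilon$. Hence $P_Z$ satisfies \eqref{eq:mt}. By Theorem~\ref{thm:hard}(b) and $\iota\le\gamma^2$, the number of labels must exceed $JD/(4000\gamma^2)\gtrsim d\min\{n,1/r\}\,r^2/\epsilon^2$.
\end{proof}

Since $\mathcal B_{\target}(m,1/20)\le\min\{n,m\}$, Theorem~24 of \citet{WHE15} gives
\[
\Lmt(d,n,a,\alpha,\epsilon,\delta)\lesssim\min\{n,1/r\}\,a^2\epsilon^{2\alpha-2}\Big(d\log\frac1\epsilon+\log\frac1\delta\Big)\log\frac1\epsilon
\]
in the same range. At constant confidence, no algorithm can therefore improve that bound by more than $O(\log^2(1/\epsilon))$.

\begin{remark}\normalfont
The factor $d$ in Theorem~\ref{thm:mt} is caused by the noise. For the same class and marginal, Lemma~\ref{lem:nhat} gives $\mathcal B_f(m,\delta)\le n/\delta$ for all $f$, $m$ and $\delta$. By Theorem~9 of \citet{WHE15}, CAL then learns any target from $\tO(n)$ noiseless labels at constant confidence. Taking $n=d$, $\alpha=1$, $a=40$ and $\epsilon\le1/(40d)$ gives the gap between $\tO(d)$ and $\Omega(d^2)$ stated in the introduction. The Bayes classifier of $P_Z$ is not in $\F$, so the theorem makes no claim about the stronger pointwise forms of the Massart and Tsybakov conditions.
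\end{remark}

\appendix

\section{Separation from Disagreement-Based Learning}

The rate in Theorem~\ref{thm:upper} cannot be obtained by a better analysis of a disagreement-based algorithm. Call a learner \emph{disagreement-based} if it reads the unlabeled points in order and, for each point $x$ that it reads, either requests the label or announces a value for $\target(x)$. It \emph{succeeds} if all of its announcements are correct and its output has excess error at most $\epsilon$. The algorithm of \citet{DHM07}, which is the subject of Theorem~20 of \citet{WHE15}, is of this kind.

\begin{theorem}
Let $c\le d\le n$ and $1600\epsilon\le\nu\le1/5$. There are a class of VC dimension at most $d$ and a marginal, with $\bar n(f)\le n$ for every $f\in\F$, such that the following holds. A disagreement-based learner that succeeds with probability at least $1/2$ whenever $\target$ is unique and $\er(\target)\le\nu$ needs $\Omega(d\kappa^2\min\{n,1/\nu\})$ labels.
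\end{theorem}

\begin{proof}
Use the class of Section~\ref{sec:class} with $Q=1$, $\Gamma_w=\{1\}$ for all $w$, $\rho=\nu/2$, $\sigma=\epsilon$, $D=\lfloor d/400\rfloor$ and $J=\lfloor\min\{n\kappa/400,1/(2\epsilon)\}\rfloor$. A shattered set has at most $D$ points in $A'$ and at most one in $A\cup B$, so the VC dimension is at most $d$. Lemma~\ref{lem:nhat} gives $\bar n(f)\le n$.

Choose $(j,w)$ uniformly. Let the label be $-1$ on $B\cup\{x_0\}$. Let its mean be $\gamma h_{j,w}(x)$ on $A'$, where $\gamma=32/\kappa$, and $\gamma'h_{j,w}(x)$ on $A$, where $\gamma'>0$. Then $h_{j,w}$ is the unique optimum, and its error rate is at most $\rho+\epsilon\le\nu$. An output can improve on $h_{j,w}$ by at most $\epsilon$ on $B$, and it cannot improve elsewhere. Since $\gamma\rho=16\epsilon$, a successful output agrees with $h_{j,w}$ on at least $7/8$ of $A'$. This identifies $w$, because distinct parities differ on half of $A'$.

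Let $E$ be the event that the output has this agreement and all announcements agree with $h_{j,w}$. With a budget of $N$ labels, setting $\gamma'=0$ changes $\P(E)$ by at most $N\gamma'$. As $\gamma'$ can be arbitrarily small, it suffices to show $\P(E)<1/2$ when $\gamma'=0$. Everything the learner sees is then independent of $j$.

Put $k=\lfloor D/(20\gamma^2)\rfloor$ and $b=k\sigma/\rho$, so that $b\ge80$. Suppose $N\le Jb/20$. Each of the following events has probability at most $1/10$.
\begin{itemize}
\item The learner identifies $w$ with at most $k$ requests in $A'$. Each such label carries at most $\gamma^2$ nats, so Fano's inequality bounds the probability by $(k\gamma^2+\ln2)/(D\ln2)$.
\item Fewer than $b/2$ points of $B_j$ precede the $k$th point of $A'$ in the data. This count is negative binomial, with mean $b$ and variance at most $2b$, so Chebyshev's inequality bounds the probability by $8/b$.
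\item The learner makes at least $b/2$ requests in $B_j$. At most $J/10$ blocks receive so many.
\end{itemize}
If $E$ occurs and none of these does, the learner makes an announcement in $B_j$. Then $B_j$ is the only block in which it announces $+1$, an event of probability at most $1/J$. Thus $\P(E)\le3/10+1/J<1/2$. Finally, $Jb\gtrsim\min\{n\kappa,1/\epsilon\}\,d\kappa=d\kappa^2\min\{n,1/\nu\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balogh et~al.(2015)]{BMS15}
J.~Balogh, R.~Morris, and W.~Samotij. Independent sets in hypergraphs. \emph{Journal of the American Mathematical Society}, 28:669--709, 2015.

\bibitem[Beygelzimer et~al.(2009)]{BDL09}
A.~Beygelzimer, S.~Dasgupta, and J.~Langford. Importance weighted active learning. In \emph{ICML}, 2009. arXiv:0812.4952.

\bibitem[Cohn et~al.(1994)]{CAL94}
D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15:201--221, 1994.

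\bibitem[Dasgupta et~al.(2007)]{DHM07}
S.~Dasgupta, D.~Hsu, and C.~Monteleoni. A general agnostic active learning algorithm. In \emph{NIPS}, 2007.

\bibitem[El-Yaniv and Wiener(2010)]{EW10}
R.~El-Yaniv and Y.~Wiener. On the foundations of noise-free selective classification. \emph{Journal of Machine Learning Research}, 11:1605--1641, 2010.

\bibitem[Goldreich et~al.(1998)]{GGR98}
O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45:653--750, 1998.

\bibitem[Han and Verd\'u(1993)]{HV93}
T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39:752--772, 1993.

\bibitem[Hanneke(2007)]{Han07}
S.~Hanneke. Teaching dimension and the complexity of active learning. In \emph{COLT}, pages 66--81, 2007.

\bibitem[Hanneke(2016)]{Han16}
S.~Hanneke. Refined error bounds for several learning algorithms. \emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1512.07146.

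\bibitem[Hanneke(2025)]{Han25}
S.~Hanneke. Agnostic active learning is always better than passive learning. In \emph{NeurIPS}, 2025.

\bibitem[Hanneke and Yang(2015)]{HY15}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem[K\"a\"ari\"ainen(2006)]{Kaa06}
M.~K\"a\"ari\"ainen. Active learning in the non-realizable case. In \emph{ALT}, 2006.

\bibitem[Price and Zhou(2023)]{PZ23}
E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023. arXiv:2310.18786.

\bibitem[Raginsky and Rakhlin(2011)]{RR11}
M.~Raginsky and A.~Rakhlin. Lower bounds for passive and active learning. In \emph{NIPS}, 2011.

\bibitem[Saxton and Thomason(2015)]{ST15}
D.~Saxton and A.~Thomason. Hypergraph containers. \emph{Inventiones Mathematicae}, 201:925--992, 2015.

\bibitem[Wiener et~al.(2015)Wiener, Hanneke, and El-Yaniv]{WHE15}
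Y.~Wiener, S.~Hanneke, and R.~El-Yaniv. A compression technique for analyzing disagreement-based active learning. \emph{Journal of Machine Learning Research}, 16:713--745, 2015. arXiv:1404.1504.

\end{thebibliography}

\end{document}
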